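# A Short Convergence Proof for the Inertial Iteration of Averaged Quasi-nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the iteration $x_{n+1}=\mathcal T_n(x_n+\theta_n(x_n-x_{n-1}))$ in a real Hilbert space, with $0\le\theta_n\le\theta<1$. The mappings $\mathcal T_n$ are $\alpha$-averaged quasi-nonexpansive for one $\alpha\in(0,1)$, fix every point of a nonempty set $S$, and satisfy a demi-closedness condition relative to $S$. Maingé proved that $(x_n)$ converges weakly to a point of $S$ if $\sum\theta_n|x_n-x_{n-1}|^2<\infty$. By a second argument, he showed that this series is finite if $(\theta_n)$ is nondecreasing and $\theta$ is small. We obtain both theorems from one inequality for a single energy, which is nonnegative by definition. The second theorem then reduces to a telescoping sum and needs no monotonicity of $(\theta_n)$: it suffices that $\alpha\theta(1+\theta)<(1-\alpha)(1-\theta)^2$. A planar example shows that convergence can fail under the reverse strict inequality.

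**Mathematics Subject Classifications (2020)** 47H09 · 47J26 · 65J15.

**Key words** quasi-nonexpansive mapping · inertial iteration · Lyapunov function · weak convergence · common fixed point.

## 1. Introduction

Let $H$ be a real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and write $\mathrm{Fix}(T)$ for the fixed point set of a mapping $T\colon H\to H$. Given $\alpha\in(0,1)$, we say that $T$ belongs to $\mathcal F_\alpha$ if

$$\langle x-Tx,\,x-q\rangle\ge\frac1{2\alpha}|x-Tx|^2\qquad\text{for all }x\in H,\ q\in\mathrm{Fix}(T).$$

These are the $\alpha$-averaged quasi-nonexpansive mappings. Starting from $x_0,x_1\in H$, we study the process

$$v_n:=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}:=\mathcal T_nv_n\qquad(n\ge1).\tag{1.1}$$

The mappings $\mathcal T_n$ and a nonempty set $S\subset H$ are subject to the conditions of Maingé [8]:

- **(C1)** There is $\alpha\in(0,1)$ such that $\mathcal T_n\in\mathcal F_\alpha$ for all $n$.
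- **(C2)** $S\subset\mathrm{Fix}(\mathcal T_n)$ for all $n$.
- **(C3)** If $(\xi_n)\subset H$ and $\xi_n-\mathcal T_n\xi_n\to0$ strongly, then every weak cluster point of $(\xi_n)$ lies in $S$.

Here a weak cluster point is the weak limit of a subsequence. The parameters satisfy

- **(H1)** There is $\theta\in[0,1)$ such that $0\le\theta_n\le\theta$ for all $n$.

Under these assumptions, the main result of [8] (Theorems 3.2 and 3.3 there) has two parts.

**(A)** If $\sum_n\theta_n|x_n-x_{n-1}|^2<\infty$, then $(x_n)$ converges weakly to a point of $S$.

**(B)** If $(\theta_n)$ is nondecreasing and

$$\theta<c:=\frac{\frac12(\frac1\alpha-1)}{\frac12(\frac1\alpha-1)+\max\{1,\frac1\alpha-1\}}=\min\Big\{\frac13,\ \frac{1-\alpha}{1+\alpha}\Big\},\tag{1.2}$$

then $\sum_n|x_n-x_{n-1}|^2<\infty$, so that (A) applies.

The usual proof goes back to Alvarez [1] and to Alvarez and Attouch [2], who treated resolvents. Versions of it appear in [4, 5, 6, 8]. The shortest we know is that of Maulén, Fierro and Peypouquet [10, Section 2]. It starts from a second order difference inequality for $\phi_n=|x_n-q|^2$, where $q\in S$, and continues in four steps.

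1. An energy of the form $\phi_n-\theta_{n-1}\phi_{n-1}+\kappa_n|x_n-x_{n-1}|^2$ is shown to decrease. This uses the monotonicity of $(\theta_n)$.
2. This energy has no evident sign, so it is bounded from below by a separate argument: an iterated estimate in [8], a contradiction in [10].
3. The difference inequality is used again, to show that the positive parts of $\phi_n-\phi_{n-1}$ are summable.
4. A second monotone sequence is built from these positive parts, to show that $(\phi_n)$ converges.

Steps 1 and 2 serve for (B). Steps 3 and 4 serve for (A), and are often quoted as the Alvarez–Attouch lemma.

Other treatments are available in particular settings. For resolvents, Attouch and Cabot [3] allow non-monotone parameters by means of weights defined through infinite series of products of the $\theta_n$. For resolvents and constant parameters, Malitsky and Tam [9, Section 4] give a proof that does not follow [2]. Further conditions on the parameters are found in Dong [7].

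Our aim is to replace the four steps by one. With $\kappa=\frac{1-\alpha}{\alpha}(1-\theta)$, we cut off the classical energy from below:

$$E_n:=\max\big\{(1-\theta)\phi_{n-1},\ \ \phi_n-\theta\phi_{n-1}+\kappa|x_n-x_{n-1}|^2\big\}.\tag{1.3}$$

This quantity is nonnegative, controls $\phi_{n-1}$, and satisfies a one-step inequality for every sequence $(\theta_n)$ obeying (H1). Both (A) and (B) follow directly from that inequality. For (A) alone, the known arguments are already brief and the saving is modest. The main gain is that the same computation proves (B), without monotonicity and under the weaker restriction

$$\alpha\,\theta(1+\theta)<(1-\alpha)(1-\theta)^2.\tag{1.4}$$

Several ingredients are borrowed. The use of positive parts comes from [1, 2]. The recursion (3.3) below is a variant of [10, Lemma 2], and (1.4) is condition (18) of [10], obtained there for nondecreasing parameters. Recovering the limit of the distances from the limit of an energy is also done in [9, Theorem 2.5]. Our contribution is the truncated energy (1.3) and the resulting proof, which relies on none of these results.

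## 2. Preliminaries

We write $[t]_+:=\max\{t,0\}$ and $\rho:=(1-\alpha)/\alpha>0$.

REMARK 2.1. Since $|Tx-q|^2=|x-q|^2-2\langle x-Tx,x-q\rangle+|x-Tx|^2$, a mapping $T$ belongs to $\mathcal F_\alpha$ if and only if

$$|Tx-q|^2+\rho|x-Tx|^2\le|x-q|^2\qquad\text{for all }x\in H,\ q\in\mathrm{Fix}(T).\tag{2.1}$$

REMARK 2.2. For $a,b\in H$ and $t\in\mathbb R$, expanding the squares gives

$$|a+t(a-b)|^2=|a|^2+t(|a|^2-|b|^2)+t(1+t)|a-b|^2,\tag{2.2}$$

$$|a-tb|^2=(1-t)(|a|^2-t|b|^2)+t|a-b|^2.\tag{2.3}$$

Like the earlier proofs, ours ends with Opial's criterion. We include its proof for completeness.

LEMMA 2.1 ([11]). *Let $(x_n)\subset H$ and $\emptyset\ne S\subset H$. If $(|x_n-q|)$ converges for each $q\in S$ and all weak cluster points of $(x_n)$ lie in $S$, then $(x_n)$ converges weakly to a point of $S$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak cluster points $p,q$ coincide. Since $p,q\in S$, the sequence

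$$2\langle x_n,p-q\rangle=|x_n-q|^2-|x_n-p|^2+|p|^2-|q|^2$$

converges. Passing to the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. □

## 3. Convergence of the Iteration

Let $(x_n)$ be generated by (1.1) and let $q\in S$. With $\kappa:=\rho(1-\theta)$, set

$$\phi_n:=|x_n-q|^2,\qquad d_n:=|x_n-x_{n-1}|^2,\qquad u_n:=\phi_n-\phi_{n-1}+\kappa d_n.$$

The energy (1.3) then reads

$$E_n=(1-\theta)\phi_{n-1}+[u_n]_+\ \ge0.\tag{3.1}$$

LEMMA 3.1. *Under* (C1), (C2) *and* (H1), *for all $n\ge1$,*

$$E_{n+1}+\rho(1-\theta)^2d_n\le E_n+\theta_n(1+\theta_n)d_n.\tag{3.2}$$

*Proof.* We have $x_{n+1}-v_n=(x_{n+1}-x_n)-\theta_n(x_n-x_{n-1})$, so (2.3) gives

$$d_{n+1}-\theta_nd_n\le\frac{|x_{n+1}-v_n|^2}{1-\theta_n}\le\frac{|x_{n+1}-v_n|^2}{1-\theta}.$$

Multiplying by $\kappa$, and then using (2.1) and (2.2), we get

$$\phi_{n+1}+\kappa(d_{n+1}-\theta_nd_n)\le|v_n-q|^2=\phi_n+\theta_n(\phi_n-\phi_{n-1})+\theta_n(1+\theta_n)d_n,$$

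that is,

$$u_{n+1}\le\theta_nu_n+\theta_n(1+\theta_n)d_n.\tag{3.3}$$

From (3.3) and from the definition of $u_n$, respectively,

$$\begin{aligned}[u_{n+1}]_+&\le\theta[u_n]_++\theta_n(1+\theta_n)d_n,\\ (1-\theta)\phi_n&\le(1-\theta)\big(\phi_{n-1}+[u_n]_+-\kappa d_n\big).\end{aligned}$$

The sum of these two inequalities is (3.2). □

THEOREM 3.2. *Assume* (C1)–(C3) *with $S\neq\emptyset$, and* (H1). *If the sequence generated by* (1.1) *satisfies*

$$\sum_{n\ge1}\theta_n|x_n-x_{n-1}|^2<\infty,\tag{3.4}$$

*then it converges weakly to a point of $S$.*

*Proof.* Let $q\in S$. By (3.2), the nonnegative sequence $E_n+2\sum_{j\ge n}\theta_jd_j$ decreases by at least $\rho(1-\theta)^2d_n$ at step $n$. Hence $(E_n)$ converges and $d_n\to0$. By (3.1), $(x_n)$ is bounded, so

$$u_n=\langle x_n-x_{n-1},\,x_n+x_{n-1}-2q\rangle+\kappa d_n\to0.$$

By (3.1) again, $(\phi_n)$ converges.

Since $d_n\to0$, we have $v_n-x_n\to0$ and $v_n-\mathcal T_nv_n=v_n-x_{n+1}\to0$. Every weak cluster point of $(x_n)$ is therefore one of $(v_n)$, and lies in $S$ by (C3). Lemma 2.1 concludes the proof. □

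THEOREM 3.3. *Assume* (C1)–(C3) *with $S\neq\emptyset$, and* (H1) *with $\theta$ satisfying* (1.4). *Then the sequence generated by* (1.1) *satisfies $\sum_{n\ge1}|x_n-x_{n-1}|^2<\infty$ and converges weakly to a point of $S$.*

*Proof.* By (1.4), $\gamma:=\rho(1-\theta)^2-\theta(1+\theta)$ is positive. By (3.2), $\gamma d_n\le E_n-E_{n+1}$. Thus $\sum_{n\ge1}d_n\le E_1/\gamma$, and Theorem 3.2 applies. □

REMARK 3.1. Theorem 3.2 is statement (A), and Theorem 3.3 contains (B). Indeed, (1.2) says that

$$1+\theta<2(1-\theta)\qquad\text{and}\qquad2\alpha\theta<(1-\alpha)(1-\theta),$$

and multiplying these inequalities gives (1.4).

REMARK 3.2. The shorter proof loses nothing in the range of $\theta$, except possibly the case of equality in (1.4), which we do not consider. The following example is in the spirit of the rotations tested numerically in [6, Section 3.2].

Let $\theta\in(0,1)$ satisfy $\theta(1+\theta)>\rho(1-\theta)^2$. In $H=\mathbb C\simeq\mathbb R^2$, choose $\lambda\ne1$ with $|\lambda|=1$, so close to $1$ that $\rho|\lambda-\theta|^2\le\theta(1+\theta)$. Put $m:=1+\theta(1-\bar\lambda)\neq0$ and $Tz:=\lambda z/m$. Since $m-\lambda=(1-\lambda)(1-\theta\bar\lambda)\ne0$, the mapping $I-T$ is invertible. Moreover, by (2.2),

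$$|Tm|^2+\rho|m-Tm|^2=1+\rho|1-\lambda|^2|\lambda-\theta|^2\le1+\theta(1+\theta)|1-\lambda|^2=|m|^2.$$

By complex linearity, $T$ satisfies (2.1). So (C1)–(C3) hold with $\mathcal T_n=T$ and $S=\{0\}$. However, $x_n=\lambda^n$ solves (1.1) with $\theta_n\equiv\theta$ and does not converge.

## 4. Application to Countable Families of Mappings

We now recover the application in [8, Theorem 4.2], with the weaker conditions on $(\theta_n)$. The reduction to (C1)–(C3) is the one used there. A mapping $T$ is called *demi-closed* if $\xi_k\rightharpoonup\xi$ and $\xi_k-T\xi_k\to0$ imply $T\xi=\xi$.

LEMMA 4.1. *Let $(T_i)_{i\ge1}\subset\mathcal F_\alpha$ with $S:=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$, and let $w_i\ge0$ with $\sum_iw_i=1$. Then $T:=\sum_iw_iT_i$ is well defined, belongs to $\mathcal F_\alpha$, and fixes every point of $S$. For all $x\in H$ and $q\in S$,*

$$2\alpha\langle x-Tx,x-q\rangle\ge\sum_iw_i|x-T_ix|^2\ge|x-Tx|^2.\tag{4.1}$$

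*Proof.* By (2.1), the sequence $(T_ix)_i$ is bounded for each $x$, so the series defining $Tx$ converges. Clearly $T$ fixes every point of $S$.

Let $q$ be any point fixed by all the $T_i$ with $w_i>0$. Averaging the inequalities that define $\mathcal F_\alpha$ gives the first inequality in (4.1), and convexity of $|\cdot|^2$ gives the second.

Now let $p\in\mathrm{Fix}(T)$. Taking $x=p$ and $q\in S$ in (4.1) shows that $T_ip=p$ whenever $w_i>0$. Hence (4.1) also holds with $q=p$, and $T\in\mathcal F_\alpha$. □

THEOREM 4.2. *Let $\alpha\in(0,1)$, and let $(T_i)_{i\ge1}\subset\mathcal F_\alpha$ be demi-closed mappings with $S:=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. Let $w_{i,n}\ge0$ satisfy $\sum_iw_{i,n}=1$ for each $n$ and $\liminf_nw_{i,n}>0$ for each $i$. Suppose that*

$$x_{n+1}=\sum_{i\ge1}w_{i,n}T_i\big(x_n+\theta_n(x_n-x_{n-1})\big)\qquad(n\ge1),$$

*where* (H1) *holds, together with either* (3.4) *or* (1.4). *Then $(x_n)$ converges weakly to a point of $S$.*

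*Proof.* By Lemma 4.1, the mappings $\mathcal T_n:=\sum_iw_{i,n}T_i$ satisfy (C1) and (C2). To check (C3), suppose that $\xi_n-\mathcal T_n\xi_n\to0$ and $\xi_{n_k}\rightharpoonup\xi$, and fix $q\in S$. The subsequence is bounded, so for each $i$, (4.1) gives

$$w_{i,n_k}|\xi_{n_k}-T_i\xi_{n_k}|^2\le2\alpha\,|\xi_{n_k}-\mathcal T_{n_k}\xi_{n_k}|\,|\xi_{n_k}-q|\to0.$$

Thus $\xi_{n_k}-T_i\xi_{n_k}\to0$, and $T_i\xi=\xi$ by demi-closedness. So $\xi\in S$, and Theorem 3.2 or Theorem 3.3 applies. □

REMARK 4.1. If $\gamma_i>0$ and $\sum_i\gamma_i<\infty$, one may take $w_{i,n}=\gamma_i/(\gamma_1+\dots+\gamma_n)$ for $i\le n$ and $w_{i,n}=0$ for $i>n$. This is the scheme with finite sums proposed in [8]. For $\alpha=\frac12$, which covers firmly nonexpansive mappings, condition (1.4) reads $\theta<\frac13$.
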